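# One-versus-all bandit classification under label noise: a linear-time learner below chance level, statistical-query and LWE barriers above it

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $K$-class bandit classification problem when the classes are separable with a one-versus-all (OVA) margin but the labels are noisy. The true class is reported with probability at least $\alpha$ and every other label with probability at most $\theta$. Within these bounds the noise is adversarial.

If $\theta<1/K$, a linear-time learner makes $(1-\alpha)T+O(B\sqrt T+KB^2/(1-K\theta)^2)$ mistakes in expectation from hit-or-miss feedback. It needs to know $\alpha$, $\theta$, the horizon $T$ and a bound $B$ on the norm of the separator.

The level $1/K$ is sharp. At $\theta=1.01/K$, no polynomial statistical-query learner can guarantee a noticeable advantage over random guessing, even with full labels and $\alpha=0.99$. Under subexponential hardness of Learning with Errors (LWE), the same threshold binds all polynomial-time learners when $\alpha$ is inverse polylogarithmic in $K$.

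If only the total noise $\eta<1/3$ is bounded, a polynomial kernel of degree $\lceil3\eta K\rceil$ gives $\eta T+O(\sqrt T)$ mistakes. For statistical queries, an exponent growing with $\eta K$ is necessary.

*Keywords:* Contextual bandits, One-versus-all, Massart noise, Online learning, Kernel methods

## 1. Introduction

In bandit classification, a learner reads a sequence of observations, answers each with one of $K$ labels, and is only told whether the answer was right (see Kakade et al. (2008)). This bit typically comes from a user or an annotator. It is sometimes wrong, and more often so on some observations than on others.

The Bandit Passive-Aggressive (BPA) learner of Zhong and Daucé (2015) treats the problem with one separator per class and an OVA hinge loss. It is sparse, needs linear space and accepts kernels. Its authors observe in simulations that it resists label noise, and they expect an $O(\sqrt T)$ regret. Their theorems bound the observed losses, which, as they point out, do not bound the mistakes. Beygelzimer et al. (2019) later settled the noise-free OVA case.

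The question addressed here is how much label noise an efficient OVA learner can withstand. The answer depends on whether a wrong label can be more likely than chance.

- When every wrong label has probability at most $\theta<1/K$, a first-order learner reaches the guaranteed hit rate $\alpha$ of the true classifier, with one-bit feedback and adversarial observations. The $\sqrt T$ term of its bound has no explicit dependence on $K$ (Theorem 1).
- When wrong labels may reach $(1+\xi)/K$, for any fixed $\xi>0$, polynomial statistical-query learners fall to chance accuracy, even if the total noise is an arbitrarily small constant (Theorem 3). Under LWE the threshold applies to all efficient learners, for inverse polylogarithmic $\alpha$ (Theorem 4).
- When only the total noise $\eta<1/3$ is bounded, the problem is polynomial for each fixed $K$. The exponent is $O(1+\eta K)$ (Theorem 2), and at least $(\eta K)^{1/2-o(1)}$ for statistical queries (Theorem 3).

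We know of no published polynomial-time guarantee of the form $\eta T+o(T)$ for three or more classes under such noise and arbitrary observations, even with full labels.

## 2. Outlook

### 2.1. One-bit feedback and margins

At round $t$ the learner reads $x_t\in\mathbb R^d$, scaled so that $\|x_t\|\le1$. It responds $\tilde y_t\in\{1,\dots,K\}$, with $K\ge2$, and receives $f_t=\mathbf 1\{\tilde y_t=y_t\}$. Its number of mistakes is $M_T=\sum_{t\le T}(1-f_t)$, exploratory responses included.

A classifier $U=(u_1,\dots,u_K)$ assigns $x$ to class $c$ *with an OVA margin* if
$$\langle u_c,x\rangle\ge1\qquad\text{and}\qquad\langle u_k,x\rangle\le-1\quad\text{for all }k\ne c.\tag{1}$$
We write $\|U\|^2=\sum_k\|u_k\|^2$. For clean labels satisfying (1), Beygelzimer et al. (2019) obtain $O(K\|U\|^2)$ expected mistakes and show that this order is optimal. Their learner guesses uniformly whenever all its scores are negative, and we keep this rule.

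### 2.2. Bounded label noise

*Two classes.* In the Massart model, each label is flipped with an unknown probability at most $\eta<1/2$ that may depend on the observation (see Massart and Nédélec (2006)). Diakonikolas, Gouleakis and Tzamos (2019) learn halfspaces to error $\eta+\varepsilon$ in polynomial time. The benchmark $\eta$ is the customary one, because approaching the Bayes error is computationally hard (see Diakonikolas and Kane (2022), Nasser and Tiegel (2022), and Diakonikolas, Kane, Manurangsi and Ren (2022)).

With a margin, Chandrasekaran et al. (2024) and Diakonikolas and Zarifis (2024) give simple first-order learners. We borrow from the former the idea of dividing the update by the absolute score plus the margin. Diakonikolas, Kontonis, Tzamos and Zarifis (2024) obtain $\eta T+o(T)$ mistakes online. Their bandit extension assumes only that the actions are ranked linearly, and guarantees an advantage over random play.

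*More classes.* Efficient methods are known when the noise is given by an invertible confusion matrix (see Louche and Ralaivola (2015)), or when the feedback bit is flipped at fixed rates (see Agarwal and Manwani (2020)). Stronger noise has been handled under distributional assumptions (see Adhikari and Zeng (2026), and Diakonikolas, Kane and Ma (2026)).

### 2.3. Computational lower bounds

A statistical-query (SQ) learner accesses a distribution of pairs $(x,y)$ by submitting functions $H(x,y)\in[-1,1]$. It receives their expectations up to a tolerance $\tau$ (see Kearns (1998)).

Diakonikolas, Ma, Ren and Tzamos (2025) prove SQ lower bounds for multiclass linear classifiers under class-conditional noise. Their instances contain a class whose label is wrong at least half of the time. In the SQ instances below, the noise is small at every point and the classes satisfy (1).

## 3. Our approach

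### 3.1. Noisy OVA streams

**Definition.** Let $0\le\theta\le\alpha\le1$. A stream is *$(\alpha,\theta)$-separable with norm $B$* if there is a fixed $U$ with $\|U\|\le B$ such that each round proceeds as follows.

1. Knowing the past, the environment chooses $x_t$ and a class $c_t$ satisfying (1).
2. It chooses a probability vector $q_t$ with $q_t(c_t)\ge\alpha$ and $q_t(k)\le\theta$ for all $k\ne c_t$.
3. The label $y_t$ is drawn from $q_t$, independently of the learner's current response.

The learner sees neither $c_t$ nor $q_t$. We use the same term for a distribution whose i.i.d. samples form such a stream. Massart noise of rate $\eta\le 1/2$ is the case $(\alpha,\theta)=(1-\eta,\eta)$.

### 3.2. Noise below chance level

Like BPA, Algorithm 1 changes only the separator of the label it has tried. It compares the feedback with $\alpha$ when that label has a nonnegative score, and with $\theta$ otherwise. We write $\Delta=1-K\theta$.

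**Algorithm 1.** Two-level OVA learner

```
Parameters: α, θ, step λ, storage rate p
Set w_1 = ... = w_K = 0
for t = 1, ..., T do
    Read x_t and compute s_k = <w_k, x_t> for all k
    if max_k s_k ≥ 0 then                        (greedy round)
        Respond k = argmax_j s_j and read f_t
        g ← (f_t − α) / (1 + s_k)
    else                                         (guessing round)
        Respond k uniformly at random and read f_t
        g ← (4K/Δ) (f_t − θ) / (1 + |s_k|)
    end if
    With probability p:  w_k ← w_k + λ g x_t
end for
```

**Theorem 1.** *Let the stream be $(\alpha,\theta)$-separable with norm $B$, where $\theta<1/K$. Let $V=\alpha(1-\alpha)$, $p\in(0,1]$ and $\lambda=\min\{\Delta^2/(4K),\,B/\sqrt{pVT}\}$. Then Algorithm 1 satisfies*
$$\mathbb E M_T\le(1-\alpha)T+2B\sqrt{\frac{VT}{p}}+\frac{3KB^2}{p\,\Delta^2}.$$

(The proof is in Appendix A.)

Memory and time per round are $O(Kd)$. The level $1/K$ comes from the guessing rounds. There, label $k$ contributes a progress toward $U$ of at least $q_t(k)-\theta$, up to a common factor. Most of these terms may be negative, but their sum is $1-K\theta$.

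*Clean labels.* With $\alpha=p=1$ and $\theta=0$ the bound is $3KB^2$, which has the optimal order.

*Massart noise.* Every rate $\eta<1/K$ is covered, and $p=1$ gives an excess of $2B\sqrt{\eta T}$ plus a term independent of $T$. The rate used in the BPA experiments, 5% on nine classes, lies in this range.

*Uniform noise.* Suppose the label is replaced by a uniformly chosen wrong one with probability $\eta$. Then every $\eta<1-1/K$ is covered. Since $\eta$ is now the Bayes error, the theorem bounds the regret against all classifiers.

*Sparsity.* The algorithm uses only inner products, so it runs with any kernel bounded by one. For $n\le T$, the choice $p=n/T$ stores at most $n$ vectors in expectation. The mistake rate then exceeds $1-\alpha$ by at most $2B\sqrt{V/n}+3KB^2/(n\Delta^2)$, however long the stream.

*Several correct labels.* The proof needs only two facts about the hit probabilities $q_t(k)$. They must sum to at least one, and each label must either have $\langle u_k,x_t\rangle\ge1$ and $q_t(k)\ge\alpha$, or have $\langle u_k,x_t\rangle\le-1$ and $q_t(k)\le\theta$. The theorem thus also holds for multi-label streams with these properties.

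### 3.3. Kernel extension

Suppose now that only the total noise is bounded, by $\eta\in(0,1/3)$. A single class may be hidden by the noise, but a large group of classes is not. Moreover, under (1) the product of the scores of a group tells whether the true class belongs to it.

Split the labels into $G=\min\{K,\lceil1/(3\eta)\rceil\}$ nonempty groups of size at most $r=\lceil3\eta K\rceil$. Make the groups the children of a root, and split each group recursively in two, down to single labels. Each non-root node $S$ keeps a vector $w_S$, initially zero, and has score $s_S=\langle w_S,x_t^{\otimes|S|}\rangle$. Put $\Gamma=1/3-\eta$.

At each round, start at the root and move to a child with nonnegative score for as long as there is one.

- If a leaf is reached, respond with its label and make the greedy update of Algorithm 1, with $\alpha=1-\eta$ and $p=1$.
- Otherwise the walk stops at a node $S$ whose children all have negative scores. Respond uniformly at random. Update every child of $S$, and $S$ itself unless it is the root.

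In the second case, the update of a node $S'$ is
$$w_{S'}\leftarrow w_{S'}+\lambda g_{S'}\,x_t^{\otimes|S'|},\qquad g_{S'}=\frac4\Gamma\cdot\frac{Kf_t\mathbf 1\{\tilde y_t\in S'\}-b_{S'}}{1+|s_{S'}|},$$
where $b_{S'}=\eta$ for the children and $b_S=1-\eta$.

**Theorem 2.** *Let the stream be $(1-\eta,\eta)$-separable with norm $B$, where $0<\eta<1/3$. With $\lambda=\min\{\Gamma^2/(12K),\,B^r\sqrt{2K/(\eta T)}\}$, this learner satisfies*
$$\mathbb E M_T\le\eta T+2B^r\sqrt{K\eta T}+\frac{13K^2B^{2r}}{\Gamma^2}.$$

(The proof is in Appendix B.)

With the kernels $\langle x,x'\rangle^{|S|}$, each round takes time polynomial in $K$, $d$ and $T$. When $\eta K$ is bounded, the mistake rate $\eta+\varepsilon$ is therefore reached in time polynomial in $K$, $d$, $B$, $1/\Gamma$ and $1/\varepsilon$.

## 4. Limits above chance level

Both lower bounds use i.i.d. data and give the learner the full label. They apply all the more to one-bit feedback.

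Each label owns a block of the observation. A block is drawn from an "on" law or an "off" law, and the two are hard to tell apart. An off block always has a negative score, and an on block usually has a positive one.

The difficulty is that (1) requires exactly one positive score at every point. We meet it with a *relay*: when the on block fails to be positive, the block of another label is switched on, and so forth. The original label then appears as noise in the class where the relay stops. Since the failures are spread over many classes, they are rare in each.

### 4.1. Statistical queries

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Fix $K$, $\eta\in[2/K,1/2]$ and $\xi\in(0,1]$. For arbitrarily large $N$, there is a finite family of $(1-\eta,(1+\xi)/K)$-separable distributions, with dimension and norm at most $N$, such that the following holds for*
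$$\tau=N^{-c_0\sqrt{\eta K}/\ln(\eta K)}.$$
*For every SQ learner making at most $1/\tau$ queries of tolerance $\tau$, some member of the family and some valid answers make its output have accuracy at most $1/K+\tau$, with probability at least $0.99$.*

(The proof is in Appendix C.)

Take for instance a total noise of 1%. If no wrong label exceeds $0.99/K$, Theorem 1 approaches 99% accuracy with one-bit feedback and a number of rounds polynomial in $K$ and $B$. If wrong labels may reach $1.01/K$, no SQ learner of polynomial complexity guarantees a noticeable advantage over guessing.

The theorem also shows that, for SQ learners, the exponent in Theorem 2 has to grow with $\eta K$.

### 4.2. Arbitrary efficient learners

The instances of Theorem 3 are built from parities and need not be hard outside the SQ model. For general learners we use the following assumption.

**Assumption (LWE).** *Let $s$ be uniform in $\{\pm1\}^n$. Consider samples $(a,\langle a,s\rangle+e\bmod1)$, with $a$ uniform in $[0,1)^n$ and $e$ a centered Gaussian of standard deviation $O(n^{-2})$. No algorithm running in time $2^{O(n^{3/4})}$ distinguishes them from uniform samples with advantage $2^{-O(n^{3/4})}$.*

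Diakonikolas, Kane, Manurangsi and Ren (2022, Assumption 2.4 and Lemma 2.5) derive this statement from the standard subexponential LWE assumption. Like them, we work with real-valued samples.

**Theorem 4.** *Assume LWE. Let $\eta_K=(\ln K)^{13}/K$, let $\beta=\beta(K)\in[K^{-1/2},1]$ be efficiently computable, and put*
$$\alpha=\beta(1-\eta_K),\qquad\theta=\frac1K+\beta\eta_K.$$
*No learner whose horizon and running time are polynomial in $K$, $d$ and $B$ has an expected hit rate above $\theta$ on all i.i.d. $(\alpha,\theta)$-separable streams with $K$ large, even if it is shown every label.*

(The proof is in Appendix D.)

The choice $\beta=(\ln K)^{-14}$ gives $\theta=(1+1/\ln K)/K$. Efficient learners then stay at chance level, although the true class has probability about $(\ln K)^{-14}$ or more. The constant in the condition $\theta<1/K$ of Theorem 1 therefore cannot be raised.

The choice $\beta=1$ shows that polynomial time, which Theorem 2 gives for bounded $\eta K$, is lost at $\eta K=(\ln K)^{13}$.

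## 5. Conclusion

Under an OVA margin, a sparse first-order learner with one-bit feedback withstands any label noise that keeps each wrong label below chance. This limit is not due to the bandit feedback or to the linear memory. It also binds SQ learners with full labels and, under LWE and for small $\alpha$, all efficient learners.

Three questions remain open. The first is whether polynomial time is possible for fixed $K\ge3$ and total noise $\eta\in[1/3,1/2)$. The second is the true exponent between $\sqrt{\eta K}$ and $\eta K$. The third is whether hardness at $\theta=(1+\xi)/K$ with constant $\alpha$, proved here for statistical queries only, also follows from LWE.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *Let $\theta\le\alpha$. Suppose that either $u\ge1$ and $q\ge\alpha$, or $u\le-1$ and $q\le\theta$. Then*
$$(q-\alpha)\frac{u-s}{1+s}\ge\alpha-q\quad\text{for }s\ge0,\qquad\quad(q-\theta)\frac{u-s}{1+|s|}\ge q-\theta\quad\text{for }s<0.$$

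*Proof.* In the first case, $q-\alpha$ and $q-\theta$ are nonnegative, and the two fractions are at least $-1$ and $1$ respectively. In the second case, $q-\alpha$ and $q-\theta$ are nonpositive, and the fractions are at most $-1$ and $1$ respectively. ∎

*Proof of the theorem.* Within round $t$, condition on the past and on $(x_t,q_t)$. Let $k$ be the response and define
$$e_t=\alpha-\mathbb P(f_t=1),\qquad D_t=\mathbb E\big[g\,(\langle u_k,x_t\rangle-s_k)\big]-\frac\lambda2\mathbb E[g^2].$$
Write $W=(w_1,\dots,w_K)$. Since $\|x_t\|\le1$, the expected decrease of $\|W-U\|^2$ in the round is at least $2p\lambda D_t$. Telescoping from $W=0$ gives
$$\sum_t\mathbb E D_t\le\frac{B^2}{2p\lambda}.\tag{A.1}$$

Put $\mu=1-\frac\lambda2(2\alpha-1)$. As $\lambda\le1/8$, we have $\mu\in[15/16,17/16]$. We claim that in every round
$$D_t\ge\mu e_t-\lambda V/2.\tag{A.2}$$

*Greedy round.* Here $e_t=\alpha-q_t(k)$. By Lemma 1, the first term of $D_t$ is at least $e_t$. Moreover
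$$\mathbb E[g^2]\le\mathbb E(f_t-\alpha)^2=V+(2\alpha-1)e_t.$$
Together these give (A.2).

*Guessing round.* Let $Q=\sum_kq_t(k)$. We use only $Q\ge1$. By Lemma 1, the first term of $D_t$ is at least
$$\frac4\Delta\sum_k(q_t(k)-\theta)=\frac4\Delta(Q-K\theta)\ge4Q.$$
Since $K\theta^2\le\theta\le2\theta Q$,
$$\mathbb E[g^2]\le\frac{16K}{\Delta^2}\big(Q(1-2\theta)+K\theta^2\big)\le\frac{16KQ}{\Delta^2}.$$
With $\lambda\le\Delta^2/(4K)$ we get $D_t\ge2Q\ge2\ge\mu e_t$, which implies (A.2).

Finally, $\sum_t\mathbb Ee_t=\mathbb EM_T-(1-\alpha)T$. Combining (A.1) and (A.2),
$$\mathbb EM_T-(1-\alpha)T\le\frac{16}{15}\Big(\frac{B^2}{2p\lambda}+\frac{\lambda VT}2\Big).\tag{A.3}$$
For the stated $\lambda$, the bracket is at most $2KB^2/(p\Delta^2)+B\sqrt{VT/p}$. ∎

## Appendix B. Proof of Theorem 2

*Proof.* For each non-root node put $u_S=(-1)^{|S|+1}\bigotimes_{k\in S}u_k$. By (1), $\langle u_S,x_t^{\otimes|S|}\rangle$ is at least $1$ if $c_t\in S$ and at most $-1$ otherwise. In the first case $q_t(S)\ge1-\eta$, and in the second $q_t(S)\le\eta$. Lemma 1 therefore applies to every such node with $(\alpha,\theta)=(1-\eta,\eta)$.

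There are at most $2K$ nodes and $B\ge1$, so $\sum_S\|u_S\|^2\le B_*^2:=2KB^{2r}$.

We repeat Appendix A with the potential $\sum_S\|w_S-u_S\|^2$, summing both terms of $D_t$ over the updated nodes. Greedy rounds are unchanged.

In a guessing round, the variable $Kf_t\mathbf 1\{\tilde y_t\in S'\}$ has mean $q_t(S')$ and second moment $Kq_t(S')$. If the walk stops at the root, then $G\eta\le2/3$ and Lemma 1 show that the first term of $D_t$ is at least $\frac4\Gamma(1-G\eta)\ge4$. If it stops at another node $S$ with children $S_1,S_2$, this term is at least
$$\frac4\Gamma\Big[\big(1-\eta-q_t(S)\big)+\big(q_t(S_1)-\eta\big)+\big(q_t(S_2)-\eta\big)\Big]=\frac4\Gamma(1-3\eta)\ge4.$$

In both cases, the updated nodes satisfy $\sum q_t(S')\le2$ and $\sum b_{S'}^2\le1$. Since $(a-b)^2\le a^2+b^2$ for $a,b\ge0$,
$$\sum_{S'}\mathbb E[g_{S'}^2]\le\frac{16(2K+1)}{\Gamma^2}\le\frac{48K}{\Gamma^2}.$$
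With $\lambda\le\Gamma^2/(12K)$ we again get $D_t\ge2$.

Thus (A.3) holds with $p=1$, $V\le\eta$ and $B_*$ in place of $B$. For the stated $\lambda$, its bracket is at most $6KB_*^2/\Gamma^2+B_*\sqrt{\eta T}$, which gives the result. ∎

## Appendix C. Proof of Theorem 3

We use two known devices. The first represents parity by a low-degree polynomial on the central layers of the cube (see Daniely (2016)). The second hides the relevant bits as in the pattern matrix method (see Sherstov (2011)).

*Proof.* Put $m=\lfloor\eta K\rfloor-1\ge\eta K/3$. Let $n$ be a multiple of 8, large in terms of $K$ and $\xi$, and set
$$J=\Big\lfloor\frac n{8\sqrt m}\Big\rfloor,\qquad\delta=2e^{-J^2/(16n)}\le2e^{-n/(1296m)},\qquad\varepsilon=ne^{-n/16}.$$

**Step 1: one block.** For $z\in\{\pm1\}^n$ let $v=\frac12\sum_az_a\in\mathbb Z$ and $\chi=(-1)^v$. Let $A$ be the set where $v$ is even and $|v|\le2J$. Call $z$ *central* if $|v|\le J/2$. Define
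$$\psi=\sum_{|j|\le J}\operatorname{sinc}(v/2-j),\qquad\operatorname{sinc}(t)=\frac{\sin\pi t}{\pi t}.$$

For even $v$, $\psi$ is the indicator of $A$. For odd $v$ with $|v|>2J$, it is an alternating sum with decreasing terms, so $|\psi|\le2/\pi$. For odd $v$ with $|v|<2J$, it consists of two such sums, each starting with $+2/\pi$. Hence $\psi\in[-2/\pi,4/\pi]$ everywhere.

Let $\varphi(z)$ be the probability that $n/8$ coordinates of $z$, sampled with replacement, have a mean of absolute value at most $2J/n$. This is a polynomial of degree at most $n/8$ with values in $[0,1]$. By Hoeffding's inequality:

- $\varphi\ge1-\delta$ at central points;
- $\varphi\le\delta$ when $|v|>2J$;
- a uniform point is non-central with probability at most $\delta$.

Define the nonnegative functions
$$F_0=1-\chi\psi,\qquad F_1=\varphi\,(1+\chi)+(1-\varphi)F_0.$$
The off law $P_0$ and the on law $P_1$ have densities proportional to $F_0$ and $F_1$ with respect to the uniform law.

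We first bound their low moments. We have
$$\operatorname{sinc}(v/2-j)=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{i\omega(v-2j)}\,d\omega.$$
So $\chi\psi$ is a combination, of total absolute weight at most $2J+1\le n$, of functions $e^{i\omega v}$ with $\omega\in[\pi/2,3\pi/2]$. Now
$$e^{i\omega v}=\prod_a\Big(\cos\frac\omega2+iz_a\sin\frac\omega2\Big).$$
The squared Fourier weights of this function, grouped by degree, follow the binomial law with parameters $n$ and $\sin^2(\omega/2)\ge1/2$. Degrees up to $n/4$ therefore carry weight at most $e^{-n/8}$. The part of $\chi\psi$ of degree at most $n/4$ thus has $L^2$ norm at most $\varepsilon$.

Write $z_S=\prod_{a\in S}z_a$, and let $|S|\le n/8$. The functions $z_S$, $\varphi z_S$ and $(1-\varphi)z_S$ have degree at most $n/4$ and norm at most one. They are orthogonal to $\chi$, which is the full parity up to sign. Since $F_1-1=\varphi\chi-(1-\varphi)\chi\psi$, the Fourier coefficients of $F_0-1$ and $F_1-1$ at $S$ are at most $\varepsilon$ in absolute value.

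Taking $S=\emptyset$ shows that both normalizing constants lie in $[1-\varepsilon,1+\varepsilon]$. Both densities are then at most 3, and
$$|\mathbb E_{P_0}z_S|,\ |\mathbb E_{P_1}z_S|\le2\varepsilon\qquad\text{for }1\le|S|\le n/8.\tag{C.1}$$

Next, $F_0$ vanishes exactly on $A$. Outside $A$, the ratio $F_1/F_0$ equals $1-\varphi$ for odd $v$, and $1+\varphi\le1+\delta$ for even $v$. Put $L=(1+\delta)(1+\varepsilon)/(1-\varepsilon)$, which tends to 1 as $n$ grows. The ratio $\rho=P_1/P_0$ satisfies
$$\rho\le L\ \text{ outside }A,\qquad\rho\le L\delta\ \text{ at central points outside }A.\tag{C.2}$$
In particular $P_1(A^c)\le3\delta+L\delta\le5\delta$.

**Step 2: the relay.** Draw a uniformly random ordering of the $K$ labels, and let $y$ be the first one. Draw the blocks $z^1,\dots,z^K$ following this ordering. Use $P_1$ until a block falls in $A$, and $P_0$ for all later blocks.

Call the outcome *good* if some block lies in $A$ and at most $m$ blocks are non-central. This event depends only on the blocks, and a good outcome has exactly one block in $A$. Given $y$, the outcome fails to be good with probability at most
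$$\varepsilon'=(5\delta)^K+2^K(3\delta)^m=O_K(e^{-n/1296}).$$
We condition on a good outcome. By symmetry $y$ remains uniform.

Let $S$ be a nonempty set of at most $n/8$ of the $nK$ coordinates. Before conditioning, fix the ordering and consider the last block that meets $S$. Given the earlier blocks its law is $P_0$ or $P_1$, so (C.1) bounds the mean of $z_S$ by $2\varepsilon$. After conditioning, the moments $\gamma_{y,S}=\mathbb E[z_S\mid y]$ therefore satisfy
$$|\gamma_{y,S}|\le2\varepsilon+2\varepsilon'\le e^{-n/2000}\qquad\text{for }1\le|S|\le n/8.\tag{C.3}$$

**Step 3: the noise.** Fix a good outcome. Its class is the label $c$ with $z^c\in A$. Put $\rho_j=\rho(z^j)$ for $j\ne c$. By Bayes' rule, the conditional probability $q(i)$ of label $i$ is proportional to
$$o_i=\mathbb E\Big[\prod_{j\text{ before }c}\rho_j\Big],$$
where the expectation is over a uniform ordering that starts with $i$. In particular $o_c=1$.

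Define $o_i'$ in the same way with $\rho_j/L$ in place of $\rho_j$, so that $o_i'\le o_i\le L^Ko_i'$. Let $Z$ be a random set containing each $j\ne c$ independently with probability $\rho_j/L$. Then $o_i'$ is the probability that $c$ is the first label outside $Z$ in the ordering. For $i\ne c$ this gives
$$o_i'=\mathbb E\frac{\mathbf 1\{i\in Z\}}{K-|Z|},\qquad\qquad\sum_jo_j'=1+\mathbb E\frac{|Z|}{K-|Z|}=\mathbb E\frac K{K-|Z|}\ge Ko_i'.$$
Hence $q(i)\le L^K/K\le(1+\xi)/K$ for every wrong label.

If $z^i$ is central, (C.2) also gives $q(i)\le o_i\le L^K\delta$. The total noise is thus at most
$$L^K\Big(\frac mK+K\delta\Big)\le\frac{m+1}K\le\eta.$$

**Step 4: observations and margin.** A *secret* consists of a position $b_a\in\{1,2\}$ and a sign $\sigma_a$ for each of the $nK$ coordinates. Replace coordinate $a$ by two bits: $\sigma_az_a$ in position $b_a$, and an independent uniform bit in the other position.

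Let $k=4J+2$. The observation $x$ lists, for each block, all multilinear monomials of degree at most $k$ in its $2n$ bits, and is scaled to unit norm. Its dimension is $d\le K(2en/k)^k$. For a fixed secret, the law of $y$ given $x$ is the one computed in Step 3.

On integers, the polynomial
$$R(v)=-\prod_{j=-2J-1}^{2J}\big(v-j-\tfrac12\big)$$
is positive exactly when $v$ is even and $|v|\le2J$. The $i$-th smallest of its factors has absolute value at least $i/4$. For integers $|v|\le n/2$ we thus have $(k/4e)^k\le|R(v)|\le n^k$.

Give label $i$ the score $(4e/k)^kR(v(z^i))$. These scores are linear in $x$ and satisfy (1). By Parseval's identity, the classifier has norm at most $\sqrt{Kd}\,(4en/k)^k$. Dimension and norm are therefore at most
$$N=\exp\big(Cn\ln(2m)/\sqrt m\big),$$
with $C$ an absolute constant.

**Step 5: queries.** In the *null* law, all $2nK$ bits and the label are independent and uniform. Fix a query $H$ and view $H(\cdot,y)$ as a function of the bits. Let $\hat H_y(S,b)$ be its Fourier coefficient on the set $\{(a,b_a):a\in S\}$. The expectation of $H$ differs from its null value by
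$$E=\frac1K\sum_y\sum_{S\ne\emptyset}\gamma_{y,S}\,\sigma_S\,\hat H_y(S,b).$$

Draw the secret uniformly. The products $\sigma_S$ are orthonormal, and each choice of positions on $S$ has probability $2^{-|S|}$. Jensen's inequality, Parseval's identity and (C.3) give
$$\mathbb E[E^2]\le\max_{y,\,S\ne\emptyset}2^{-|S|}\gamma_{y,S}^2\le e^{-n/1000}.$$

Let $\tau\ge e^{-n/5000}$. Fix the learner's coins and answer every query with its null value. This determines at most $1/\tau$ queries and an output classifier, none of which depends on the secret. Add one query for the accuracy of the output, whose null value is $1/K$.

By Chebyshev's inequality, all these queries have $|E|\le\tau$, except for a fraction at most $2\tau^{-3}e^{-n/1000}=o(1)$ of the secrets. For every other secret the answers are valid and the accuracy is at most $1/K+\tau$. Averaging over the coins gives one secret for which this holds with probability at least $0.99$.

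Since $\eta K/3\le m\le\eta K$, the $\tau$ of the theorem is at least $e^{-n/5000}$ when $c_0$ is small enough. ∎

## Appendix D. Proof of Theorem 4

Rejection sampling of LWE into periodic laws with different periods is due to Diakonikolas, Kane, Manurangsi and Ren (2022). We use a simple two-period version. The relay now runs through layers with independent secrets, so that the reduction can treat one layer at a time.

*Proof.* Let $n$ be large, and put $h=1/(8n)$, $\kappa=1+h$ and $J=\lceil n^{2/3}\rceil$. We condition every LWE error on $|e|\le h/32$. This changes each sample by $e^{-\Omega(n^2)}$ in total variation, which is negligible below.

**Step 1: one block.** Let $\nu$ be the law of $X=a'+\kappa a''$, where $a',a''$ are independent and uniform in $[-\frac12,\frac12)^n$. Write $z=\langle X,s\rangle$, so that $|z|\le2n-1$. Two samplers turn LWE samples $(a,b)$ into blocks, each repeating until it accepts.

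- *On law $P_1$.* Draw $a''$, and choose $a'$ so that $X\equiv a\pmod1$. Then $b\equiv z+e\pmod1$. Accept if $\operatorname{dist}(b,\mathbb Z)\le h/16$.
- *Off law $P_0$.* Draw $a'$, and choose $a''$ so that $X/\kappa\equiv a\pmod1$. Then $\kappa b\equiv z+\kappa e\pmod\kappa$. Accept if $\operatorname{dist}(\kappa b,\kappa\mathbb Z)\ge(J+\frac12)h$.

Before the test, $X$ has law $\nu$ and is independent of $e$, and $b$ is uniform. The acceptance probabilities are $h/8$ and at least $1/2$. Both laws thus have density at most $64n$ with respect to $\nu$. Neither sampler needs $s$, and on uniform samples both output exactly $\nu$.

The law $P_1$ is supported where $|z-j|\le h/8$ for some integer $j$. Let $A$ be the part of this set with $|j|\le J$.

Suppose $|z-j|\le3h/8$ for an integer $j$. Then $z+\kappa e\equiv-jh+t\pmod\kappa$ for some $|t|<h/2$, and $|jh-t|<\kappa/2$. So the off sampler always rejects if $|j|\le J$, and always accepts if $|j|>J$. This has two consequences:

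- $P_0$ has no mass within $3h/8$ of an integer $j$ with $|j|\le J$.
- Outside $A$ we can write $P_1=\rho P_0$, with $\rho\le64n\,\mathbf 1\{|z|>J\}$.

On the supports of both laws, every factor of
$$R(z)=-\prod_{|j|\le J}\big((z-j)^2-h^2/16\big)$$
has absolute value at least $3h^2/64$, and $R$ is positive exactly on $A$. After rescaling, $R$ is a linear score on $(1,X)^{\otimes(4J+2)}$ with margin one. The dimension and all norms are $n^{O(J)}$.

By Hoeffding's inequality, $\nu(|z|>J)\le2e^{-J^2/(2n)}$. Under $P_0$ or $P_1$, this event has probability at most $\delta=128ne^{-n^{1/3}/2}$. In particular $P_1(A^c)\le\delta$.

**Step 2: the relay.** Arrange $K=nm$ labels in $n$ layers of size $m=\lceil e^{n^{1/4}}\rceil$. Each layer has its own independent secret.

Choose a layer $\ell$ with probability $\pi_\ell\propto2^{-\ell}$, and a uniform label $y$ in it. Draw the block of $y$ from $P_1$. If it misses $A$ and a next layer exists, choose a uniform label in that layer and draw its block from $P_1$. Continue in the same way until a block falls in $A$ or the layers run out. Draw all other blocks from $P_0$.

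Call the outcome *good* if some block lies in $A$ and at most $n$ blocks have $|z|>J$. Since $K\delta\le1/2$, it fails to be good with probability at most
$$\sum_\ell\pi_\ell\,\delta^{n-\ell+1}+(K\delta)^n\le(n+1)2^{-n}.$$
We condition on a good outcome. Exactly one block then lies in $A$, and its label is the class $c$. Concatenating the features of all blocks and rescaling gives (1), with $d,B\le e^{O(n^{2/3}\ln n)}$.

**Step 3: the noise.** Fix a good outcome, with $c$ in layer $\ell^*$. The only other possible labels lie in earlier layers. For $j<\ell^*$, the average $\bar\rho_j$ of $\rho$ over the blocks of layer $j$ is at most $64n^2/m$. Summing over the paths of the relay gives, for $\ell<\ell^*$,
$$\frac{\mathbb P(y\in\text{layer }\ell\mid x)}{\mathbb P(y=c\mid x)}=\frac{\pi_\ell}{\pi_{\ell^*}}\prod_{j=\ell}^{\ell^*-1}\bar\rho_j\le\Big(\frac{128n^2}m\Big)^{\ell^*-\ell}.$$
The total noise is thus at most $256n^3/K\le\eta_K$.

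Finally, keep the label with probability $\beta$, and otherwise replace it by a uniform one. For every choice of secrets, the resulting distribution is $(\alpha,\theta)$-separable.

**Step 4: the reduction.** Suppose a learner as in the statement exists. Its horizon $T$ and its running time are $2^{o(n^{3/4})}$. Consider the test that runs it on a stream and reports whether a uniformly chosen round is a hit.

Let $\mathcal H_\ell$ be the stream generated as above, without conditioning on a good outcome, and with all blocks beyond layer $\ell$ replaced by fresh draws from $\nu$.

On $\mathcal H_n$, the test accepts with probability at least $\theta-T(n+1)2^{-n}$. On $\mathcal H_0$, the label is independent of the observation and of the past. The test then accepts with probability at most
$$\frac1K+\frac\beta m\le\theta-\frac{\beta\eta_K}2.$$
These two probabilities differ by at least $K^{-2}$.

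Given an LWE challenge, choose $\ell$ uniformly in $\{1,\dots,n\}$ and draw the secrets of the layers before $\ell$. For each example, simulate the label and those layers. This determines which block of layer $\ell$, if any, is on. Fill layer $\ell$ by running the two samplers on the challenge, and fill the later layers from $\nu$. We never need to know whether a block of layer $\ell$ lies in $A$.

LWE samples produce $\mathcal H_\ell$, and uniform samples produce $\mathcal H_{\ell-1}$. Stopping each sampler after $n^3$ attempts has a negligible effect. The test therefore has advantage at least $1/(2nK^2)$ and runs in time $2^{o(n^{3/4})}$. This contradicts the assumption. ∎

## References

Adhikari, R., Zeng, S., 2026. Efficient and noise-tolerant PAC learning of multiclass linear classifiers. arXiv:2605.18662.

Agarwal, M., Manwani, N., 2020. Learning multiclass classifier under noisy bandit feedback. arXiv:2006.03545.

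Beygelzimer, A., Pál, D., Szörényi, B., Thiruvenkatachari, D., Wei, C.-Y., Zhang, C., 2019. Bandit multiclass linear classification: efficient algorithms for the separable case. ICML.

Chandrasekaran, G., Kontonis, V., Stavropoulos, K., Tian, K., 2024. Learning noisy halfspaces with a margin: Massart is no harder than random. NeurIPS.

Daniely, A., 2016. Complexity theoretic limitations on learning halfspaces. STOC.

Diakonikolas, I., Gouleakis, T., Tzamos, C., 2019. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS.

Diakonikolas, I., Kane, D., 2022. Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT.

Diakonikolas, I., Kane, D., Ma, M., 2026. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

Diakonikolas, I., Kane, D., Manurangsi, P., Ren, L., 2022. Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266.

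Diakonikolas, I., Kontonis, V., Tzamos, C., Zarifis, N., 2024. Online learning of halfspaces with Massart noise. arXiv:2405.12958.

Diakonikolas, I., Ma, M., Ren, L., Tzamos, C., 2025. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413.

Diakonikolas, I., Zarifis, N., 2024. A near-optimal algorithm for learning margin halfspaces with Massart noise. NeurIPS.

Kakade, S., Shalev-Shwartz, S., Tewari, A., 2008. Efficient bandit algorithms for online multiclass prediction. ICML.

Kearns, M., 1998. Efficient noise-tolerant learning from statistical queries. Journal of the ACM 45.

Louche, U., Ralaivola, L., 2015. Unconfused ultraconservative multiclass algorithms. arXiv:1506.07254.

Massart, P., Nédélec, É., 2006. Risk bounds for statistical learning. Annals of Statistics 34.

Nasser, R., Tiegel, S., 2022. Optimal SQ lower bounds for learning halfspaces with Massart noise. COLT.

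Sherstov, A., 2011. The pattern matrix method. SIAM Journal on Computing 40.

Zhong, H., Daucé, E., 2015. The Bandit Passive-Aggressive algorithm. ECML-PKDD doctoral consortium, and its extended version.
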